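# The price of embodiment in delayed reward attainment

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker that has to travel to its reward can start moving before it has decided. We ask how much of the travel cost can be hidden in this way. For the linear model of Wang, Vladimirsky, and Bizyaeva, we compare the optimal value with that of a sequential sampler whose rewards are available instantly. We fix the information rate and an initial belief at which sampling is worthwhile, and let sampling be frequent and travel short. With constant observation quality, the loss has two parts. The first is control effort, which is quadratic in the distance to the targets. The second is the cost of crossing the domain multiplied by $\exp(-(\kappa+o(1))\vartheta^{-3/5})$, where $\vartheta$ is a normalized travel time and $\kappa=5\pi^{4/5}/24$. The lower bound on this second part assumes that the fastest crossing takes at most one sampling period or a whole number of them. Finally, if observation quality has a fixed nonconstant spatial profile and sampling is frequent enough, the loss is instead proportional to the full crossing cost.

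## I. Introduction

An animal choosing between two food sources, or a robot choosing between two goals, need not stand still while it deliberates. Early motion uses time that is being spent on observations anyway, but it may have to be undone. The cost of having to reach a reward can therefore be very different from the cost of the trip. In this paper, we determine this cost when trips are short compared with deliberation.

Classical models of choice deliver the reward at the moment sampling stops, and for Gaussian beliefs the resulting stopping problem is well understood [2]–[5]. When such models are fitted to behavior, movement is usually represented by an additive non-decision time [6]. Wang, Vladimirsky, and Bizyaeva [1] instead couple learning with motion. Their agent moves between a known reward and an uncertain one, and can collect either only by reaching it. They show numerically that delay is often optimal, and give conditions under which late observations can be discarded. Their formulation invites a comparison that they do not make: *how much value does this agent lose relative to the classical sampler?* We call this loss the *price of embodiment*. With constant observation quality, deciding first and moving afterwards bounds it by the cost $\bar C$ of crossing the domain.

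Related effects have been studied in other settings. Computational models show the benefit of acting during deliberation [7] and of hedging between targets [8]. Stopping problems with an implementation delay [9] start the delay only after the decision. Control problems with terminal constraints treat steering to a fixed target at a diffusion's exit time [10], or to a random target at a fixed time [11], and we borrow from them the idea of speeding up as the deadline approaches. In our problem, both the target and the deadline are chosen optimally, and the speed is bounded. To our knowledge, the size of the resulting loss has not been determined.

We answer the question for linear dynamics, with frequent sampling, short travel, and a fixed initial belief that leaves the choice open. With constant observation quality, the agent can almost always be standing on the sampler's chosen target at the instant the sampler stops. The effort needed is quadratic in the distance, and the probability of failure is a stretched exponential with power $3/5$. Matching lower bounds hold over all policies, under a divisibility condition for the exponential term. When observation quality depends on position, the price returns to order $\bar C$ once the sampling period is small compared with $\bar C$.

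The model and its benchmark are described in §II. Constant observation quality is treated in §III, and state-dependent quality in §IV. We discuss the scope of the results in §V.

## II. Problem Formulation

### A. Dynamics and Observation Model

As in [1], the state obeys
$$\dot z=u,\qquad |u|\le u_{\max},\qquad z\in[-\varepsilon,\varepsilon].$$
Terminating at $\varepsilon$ yields an unknown reward $K_1^\star$, and terminating at $-\varepsilon$ yields a known reward $K_2$. The agent may stand on a target without terminating. Until termination it pays $d+cu^2$ per unit time, where $d>0$ and $c\ge0$.

At time $t_1$ the agent is at $z_1$ with belief $K_1^\star\sim\mathcal N(\mu_1,P_1)$. At each time $t_j=t_1+(j-1)\tau$, $j\ge2$, it observes $K_1^\star$ with independent Gaussian noise of variance $\sigma^2(z(t_j))$. The number of observations is unlimited. We write $(\mu_j,P_j)$ for the posterior mean and variance, $y_j=\mu_j-K_2$, and $V$ for the optimal expected return.

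Let $\sigma_{\min}=\min\sigma$. We measure time in units of $T_*=(\sigma_{\min}^2\tau/d^2)^{1/3}$ and rewards in units of $dT_*$. Then
$$d=1,\qquad \sigma_{\min}^2\tau=1 .$$
We shift the clock so that $t_1=a:=1/P_1$. The pair $(a,y_1)$ is fixed throughout. This replaces the initialization $P_1=\sigma^2$ of [1], which would become infinitely diffuse as $\tau\to0$.

The shortest travel time from the midpoint to a target, and the least cost of crossing the domain, are
$$h=\varepsilon/u_{\max},\qquad \bar C=\min_{\theta\ge2h}\left(\theta+4c\varepsilon^2/\theta\right).$$
By Cauchy–Schwarz, any motion that covers a distance $r$ in time $\theta$ satisfies
$$\theta+c\int u^2\ \ge\ r\bar C/(2\varepsilon). \tag{1}$$

### B. The Disembodied Benchmark

The benchmark sampler observes with noise level $\sigma_{\min}$ and collects its reward instantly. It has $P_j=1/t_j$. We may write its belief as $y_j=y(t_j)$, where
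$$y(t)=y_1+B(1/a-1/t)$$
and $B$ is a standard Brownian motion. Define
$$F_j(y)=\sup_{S\ge j}\mathbb E\big[\,|y_S|/2-(t_S-t_j)\mid y_j=y\,\big],$$
with the supremum over stopping indices. The sampler's value is $V^0=(\mu_1+K_2)/2+F_1(y_1)$. From now on, $S$ denotes its optimal stopping index, the first $j$ with $F_j(y_j)=|y_j|/2$. The price of embodiment is
$$\Pi=V^0-V.$$

Let $F(t,y)$ be the analogue of $F_j(y)$ for a sampler that watches $y(\cdot)$ continuously and may stop at any time. Both functions are even and $\tfrac12$-Lipschitz in $y$. We also define the value of further sampling, and the loss from one forced observation:
$$Q(t,y)=F(t,y)-|y|/2\ge0,\qquad G_j(y)=F_j(y)+\tau-\mathbb E[F_{j+1}(y_{j+1})\mid y_j=y]\ge0 .$$

**Assumption 1 (Open choice).** $Q(a,y_1)>0$.

This holds for all $y_1$ near zero. Below, $M$ denotes a constant that depends only on $(a,y_1)$ and may change from line to line.

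Bather [3] showed that the continuous-time stopping boundary is asymptotic to
$$b(t)=1/(4t^2).$$
We need a quantitative version that also covers discrete sampling.

**Lemma 1 (Stopping region).** *Suppose Assumption 1 holds.*

1. *$F(t_j,\cdot)-\tau\le F_j\le F(t_j,\cdot)$.*
2. *If $|y|\ge b(t_j)$, then $F_j(y)=|y|/2$ and $G_j(y)\ge\tau/2$.*
3. *If $t\ge2$ and $|y|\le b(t)$, then $16t^2Q(t,y)\ge(1-|y|/b(t))^2-3/t$.*
4. *There are $g>0$ and a positive nonincreasing function $\beta$ such that $Q(t,y)\ge g/t^2$ whenever $t\ge a$ and $|y|\le\beta(t)$. Moreover, $\beta(a)>|y_1|$, $\log\beta$ is Lipschitz, and $\beta=b/2$ for large $t$.*

*Proof.* 1) The upper bound is immediate. For the lower bound, round a stopping time up to the sampling grid. This costs at most $\tau$ and does not decrease $\mathbb E|y|$. By the Markov property, knowing the path between sampling times does not increase $F_j$.

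2) The function $H_t(y)=|y|/2+t^2(b(t)-|y|)_+^2$ is $C^1$ in $y$, satisfies $H_t''\le2t^2$, and is nonincreasing in $t$. After time $t$, the variance of $y(\cdot)$ grows at rate at most $1/t^2$. Itô's formula therefore gives $F(t,\cdot)\le H_t$, which proves the first claim.

Next, $H_t(x)\le x/2+t^2(b(t)-x)_+^2$ for all real $x$. For $y\ge b(t_j)$ and $\xi=y_{j+1}-y_j$, it follows that
$$\mathbb E F_{j+1}(y+\xi)\le y/2+t_j^2\,\mathbb E\xi^2/2\le y/2+\tau/2 .$$
Negative $y$ are handled by symmetry.

3) Changing to the variance clock gives
$$F(t,y)=\sup_\nu\mathbb E\left[\frac{|y+B(\nu)|}{2}-\frac{t^2\nu}{1-t\nu}\right], \tag{2}$$
where $\nu$ ranges over stopping times bounded by some constant below $1/t$. Write $b=b(t)$. Let $\nu_0$ be the exit time of $y+B$ from $(-b,b)$, and take $\nu=\min(\nu_0,t^{-2})$. Then $\mathbb E\nu_0\le b^2$ and $\mathbb EH_t(y+B(\nu))=H_t(y)+t^2\mathbb E\nu$. Hence
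$$F(t,y)\ge H_t(y)-t^2b^2\,\mathbb P(\nu_0>t^{-2})-\frac{t^2\,\mathbb E\nu}{t-1}\ge H_t(y)-\frac{3t^2b^2}{t},$$
which is the claim.

4) By (2), $Q$ is lower semicontinuous, and small deterministic $\nu$ give $Q(t,0)>0$. The Lipschitz bound makes $Q$ nonincreasing in $|y|$. Thus $\{Q>0\}$ is open and contains both the axis $y=0$ and the segment $\{a\}\times[-|y_1|,|y_1|]$.

Let $\beta$ start slightly above $|y_1|$, fall quickly to a small constant, and follow $b/2$ once it meets that curve. Part 3 gives the required bound for $t\ge24$, and compactness gives it for $t\le24$. ∎

By part 2, the event $\{t_S>t\}$ is contained in
$$U(t)=\{|y_j|<b(t_j)\text{ for all }t_j\le t\}.$$
The next estimate is a discrete form of a classical bound for Brownian motion between moving boundaries [12].

**Lemma 2 (Long deliberation).** *For each small $\delta>0$ there is $M_\delta$ such that, if $L$ is large enough and $\tau\le L^{-5}$, then*
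$$\mathbb P(U(t))\le M_\delta\exp\!\big(-(1-\delta)\tfrac{2\pi^2}{3}t^3\big)\qquad\text{for } a\le t\le L.$$

*Proof.* Set $b_j=b(t_j)$, $\lambda_j=\pi/(2(1+\delta)b_j)$, and $f_j(y)=\cos(\lambda_jy)\mathbf 1_{|y|<b_j}$. Then $f_{j+1}\le f_j$, and $f_j\ge\cos\frac{\pi}{2(1+\delta)}$ on $(-b_j,b_j)$. The increment $\xi=y_{j+1}-y_j$ has variance $\nu_j=\tau/(t_jt_{j+1})$. For $|y|<b_j$,
$$\mathbb Ef_{j+1}(y+\xi)\le\mathbb E\cos(\lambda_j(y+\xi))+\mathbb P(|\xi|>\delta b_j)\le e^{-\lambda_j^2\nu_j/2}f_j(y)+\frac{3\nu_j^2}{(\delta b_j)^4}.$$
Since $\nu_j/b_j^2\le16L^{-3}$, the right side is at most $e^{-(1-\delta)\lambda_j^2\nu_j/2}f_j(y)$ for large $L$. Iterate this inequality, using
$$\lambda_j^2\nu_j/2=\frac{2\pi^2\tau t_j^3}{(1+\delta)^2t_{j+1}} .$$
The exponent is a Riemann sum for $(1-O(\delta))\int_a^t2\pi^2s^2\,ds$. Rescaling $\delta$ completes the proof. ∎

### C. Decomposing the Loss

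Suppose that $\sigma$ is constant. Consider any policy whose termination time $T$ has finite mean, since all others have return $-\infty$. Let $t_J\le T$ be its last sampling time and $D=\pm1$ its chosen target. Its expected terminal reward is $(\mu_1+K_2)/2+\mathbb E[Dy_J/2]$.

The process $F_j(y_j)-t_j+\sum_{i<j}G_i(y_i)$ is a martingale. Optional stopping applies because $G_i\ge0$ and $\sup_j F_j(y_j)$ is integrable. It shows that the policy falls short of $V^0$ by $\mathbb E\mathcal R$, where
$$\mathcal R=\sum_{j<J}G_j(y_j)+\big[F_J(y_J)-Dy_J/2\big]+(T-t_J)+c\int_a^Tu^2 . \tag{3}$$
All four terms are nonnegative. Lemma 1 gives two pathwise consequences.

- **(R1)** If $Dy_J\le\beta(t_J)$, then $\mathcal R\ge g/t_J^2-\tau$. This uses the fact that $F_J(y)-y/2$ is nonincreasing in $y$.
- **(R2)** If $t_k\le s\le T$ and $|y_j|\ge b(t_j)$ at all sampling times in $[t_k,s)$, then $\mathcal R\ge(s-t_k)/2+c\int_a^T u^2$.

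## III. Moving Ahead of the Decision

In this section $\sigma$ is constant. A crossing at full speed fits within $N=\lceil2h/\tau\rceil$ sampling periods. Define the effective travel time
$$\vartheta=\frac\tau4\max_{m+m'=N+1}\big(\sqrt m+\sqrt{m'}\big)^2,$$
where $m$ and $m'$ are positive integers. It satisfies
$$\max(\tau,N\tau/2)\le\vartheta\le(N+1)\tau/2 .$$
In particular, $h\le\vartheta\le h+\tau$, and $\vartheta=\tau$ when $N=1$.

The following heuristic explains what to expect. An agent that shadows its belief is caught away from the right target only if the belief covers a distance of about $b(t)$ in time $\vartheta$. At time $t$ this has probability about $\exp(-1/(32t^2\vartheta))$. It becomes more likely as $t$ grows, but the sampler is rarely still undecided at large $t$. With $L=\vartheta^{-1/5}$, the two effects balance at
$$\min_{t>0}\left(\frac{2\pi^2t^3}{3}+\frac1{32t^2\vartheta}\right)=\kappa L^3,\qquad\kappa=\frac{5\pi^{4/5}}{24}\approx0.52, \tag{4}$$
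and the minimizer is $t_*=L/(2\pi^{2/5})$. We now prove that this rate can be achieved with little effort, and that changing the stopping rule cannot improve on it.

**Theorem 1 (Price under constant observation quality).** *Suppose Assumption 1 holds. There is $M=M(a,y_1)$ with the following property. For each $\delta>0$ there is $\vartheta_0=\vartheta_0(\delta,a,y_1)>0$ such that, whenever $\vartheta\le\vartheta_0$ and $c\varepsilon^2\le1$, the following hold for every $z_1$.*

*(a) Some policy has $\mathbb E\int_a^{t_S}u^2\le M\varepsilon^2$ and terminates at $t_S$ with the sampler's choice, except with probability at most $e^{-(\kappa-\delta)\vartheta^{-3/5}}$. Moreover,*
$$\Pi\le Mc\varepsilon^2+\bar C\,e^{-(\kappa-\delta)\vartheta^{-3/5}} .$$

*(b) $\Pi\ge c\varepsilon^2/M$.*

*(c) If $2h\le\tau$ or $2h=N\tau$, then $\Pi\ge\bar C\,e^{-(\kappa+\delta)\vartheta^{-3/5}}$.*

Throughout the proof, $\delta\le1/10$ is small and fixed, and $L$ is large depending on $\delta$. It suffices to obtain exponents $(1+O(\delta))\kappa L^3$, and powers of $L$ are absorbed in them. Note that $\tau\le\vartheta=L^{-5}$.

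### A. An Anticipating Policy

*Proof of (a).* We measure position by $x=z/\varepsilon$. The speed $\bar v=2/(N\tau)$ is admissible and lies in $[1/\vartheta,2/\vartheta]$. Fix $\rho<1$ with $\rho>\max(6/7,|y_1|/\beta(a))$. At steps $j<S$ the policy acts as follows.

*First phase, $t_j<\delta L$.* Move toward the target $\operatorname{sign}y_j$, halting on arrival, at speed
$$v_j=\min\Big\{\bar v,\ \big(\rho-|y_j|/\beta(t_j)\big)_+^{-4}\Big\}.$$

*Second phase, $\delta L\le t_j\le L$.* Use the coordinate $n=N(1+x)/2\in[0,N]$, and set $\tilde b=(1-2\delta)b$. For $k=1,\dots,N$, let $\eta_k$ be
$$\frac{\sqrt k-\sqrt{N+1-k}}{\sqrt k+\sqrt{N+1-k}}$$
clipped to $[-3/7,3/7]$. Move at speed $\bar v$, which is one unit of $n$ per period, toward the position
$$q_j=\#\{k:\ y_j\ge\eta_k\tilde b(t_j)\},$$
and halt on arrival.

After the second phase the agent stands still. At $t_S$ it goes to the sampler's chosen target and terminates, ignoring further observations. Call it a *miss* if it is not already there. The loss of this policy is at most
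$$c\,\mathbb E\int_a^{t_S}u^2+\bar C\,\mathbb P(\text{miss}),$$
so it remains to bound these two quantities. Since $\rho>6/7$, in both phases the agent heads for $\operatorname{sign}y_j$ at full speed whenever $|y_j|\ge\rho\beta(t_j)$.

*An oscillation bound.* For $r\le1$, let $A(t,r,\gamma)$ be the event that $y(\cdot)$ oscillates by more than $\gamma\beta(t)$ on $[\max(a,t-r),t]$. The variance accumulated on this window is at most $Mr/t^2$, and $\beta(t)\ge1/(Mt^2)$. The reflection principle gives
$$\mathbb P(A(t,r,\gamma))\le2\exp\!\big(-\gamma^2/(Mrt^2)\big). \tag{5}$$
Let $\Lambda$ be the Lipschitz constant of $\log\beta$. Suppose that $A(t_j,r,\gamma)$ fails and $|y_j|\ge\lambda\beta(t_j)$, where $\gamma<\lambda\le1$. Then
$$\operatorname{sign}(y_j)\,y_i\ge(\lambda-\gamma-\Lambda r)\beta(t_i)\qquad\text{for all }t_i\in[t_j-r,t_j]. \tag{6}$$

*Effort.* Choose a constant $\gamma_0>0$ such that $\rho-3\gamma_0>|y_1|/\beta(a)$ and $164\gamma_0^3\max(\Lambda,1)\le1$. Let $\Gamma$ be the set of numbers $\gamma=2^{-\ell}\gamma_0$, $\ell\ge0$, with $\gamma^{-4}\le\bar v$. In the first phase,
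$$v_j^2\le\gamma_0^{-8}+\sum_{\gamma\in\Gamma}(\gamma/2)^{-8}\,\mathbf 1\{|y_j|\ge(\rho-\gamma)\beta(t_j)\}. \tag{7}$$

Fix $\gamma\in\Gamma$ and put $r=164\gamma^4$. Suppose that the corresponding indicator equals one and $A(t_j,r,\gamma)$ fails. By (6), $\operatorname{sign}(y_j)y_i\ge(\rho-3\gamma)\beta(t_i)$ throughout the window. The window therefore does not contain $t_1$.

Since $\tau\le2/\bar v\le2\gamma^4$, the agent has headed for $\operatorname{sign}y_j$ for a time of at least $162\gamma^4$, at speed at least $(3\gamma)^{-4}$. This is enough to cover the domain. The agent is thus already on that target and spends no effort at step $j$.

It follows that the term $\gamma$ in (7) contributes only on $A(t_j,r,\gamma)$. By (5), this event has probability at most $M(\gamma t_j)^{20}$. Lemma 2 gives $\mathbb P(j<S)\le Me^{-t_j^3}$. By Cauchy–Schwarz, the expected value of $\int\dot x^2$ over the first phase is at most
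$$M\sum_j\tau\Big(e^{-t_j^3}+t_j^{10}e^{-t_j^3/2}\sum_{\gamma\in\Gamma}\gamma^{2}\Big)\le M .$$
The second phase adds at most $\bar v^2(L+\tau)\,\mathbb P(t_S>\delta L)$, which tends to zero by Lemma 2. This proves the effort bound.

*Misses with $t_S\le2\delta L$.* Parts 1 and 4 of Lemma 1 give $|y_S|>\beta(t_S)$. Set $\gamma_1=(1-\rho)/2$, and suppose that $A(t_S,2\vartheta,\gamma_1)$ fails. By (6), $\operatorname{sign}(y_S)y_i\ge\rho\beta(t_i)$ throughout the window, which again excludes $t_1$. The last $N$ steps were then taken toward the right target at full speed, so there is no miss.

A miss therefore implies $A(t,3\vartheta,\gamma_1)$ for some $t\le3\delta L$ in a fixed mesh of spacing $\vartheta$. By (5), this has probability at most $2L^6\exp(-L^3/(M\delta^2))$. For small $\delta$, this is less than $e^{-\kappa L^3}$.

*Misses with $2\delta L<t_S\le L$.* Parts 1 and 3 of Lemma 1 give
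$$|y_S|\ge(1-\delta)b(t_S)\ge\tilde b(t_{S-m})\qquad\text{for }1\le m\le N .$$
Suppose that $y_S>0$. The second-phase rule satisfies $n_{j+1}\ge\min(n_j+1,q_j)$, and hence
$$n_S\ge\min\Big\{N,\ \min_{1\le m\le N}(q_{S-m}+m-1)\Big\}.$$
A miss thus requires some $m$ with $q_{S-m}<k$, where $k=N+1-m$. This means that $y_{S-m}<\eta_k\tilde b(t_{S-m})$.

Before clipping, $1-\eta_k=2\sqrt m/(\sqrt m+\sqrt k)\ge\sqrt{m\tau/\vartheta}$. Clipping preserves this bound, because $10/7>\sqrt2\ge\sqrt{m\tau/\vartheta}$. Therefore
$$|y_S-y_{S-m}|\ge\tilde b(t_S)\max\big\{4/7,\ \sqrt{m\tau/\vartheta}\big\}. \tag{8}$$
If $y_S<0$, the same conclusion follows from $n_{j+1}\le\max(n_j-1,q_j)$ and $\eta_m=-\eta_{N+1-m}$.

Let $\mathcal A$ be the set of continuous paths $\psi$ on $[0,3]$ with $\psi(0)=0$ and
$$|\psi(p')-\psi(p)|\ge\max\{4/7,\sqrt{p'-p}\}\quad\text{for some }p\le p' .$$
This set is closed, and every absolutely continuous member has $\frac12\int\dot\psi^2\ge\frac12$. Schilder's theorem [13, Thm. 5.2.3] gives $\mathbb P(\lambda B\in\mathcal A)\le e^{-(1-\delta)/(2\lambda^2)}$ for all small $\lambda$.

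Now fix $t$ and consider a miss with $t<t_S\le t+\vartheta$. After time $t_-=t-2\vartheta$ we can write
$$y(s)-y(t_-)=\frac{\sqrt\vartheta}{t_-}B'(p(s)),$$
where $B'$ is a Brownian motion independent of the past, $p(t_-)=0$, and $0\le\dot p\le1/\vartheta$. By (8), the miss implies $\lambda B'\in\mathcal A$ with $\lambda=\sqrt\vartheta/(t_-\tilde b(t+\vartheta))=O(L^{-3/2})$. It also implies the independent event $U(t_-)$. By Lemma 2 and (4), its probability is at most
$$M_\delta\exp\left(-(1-O(\delta))\Big(\frac{2\pi^2t^3}3+\frac1{32t^2\vartheta}\Big)\right)\le M_\delta e^{-(1-O(\delta))\kappa L^3}.$$
At most $L^6$ values of $t$ are needed to cover $(2\delta L,L]$.

Finally, $\mathbb P(t_S>L)\le e^{-\kappa L^3}$ by Lemma 2, since $2\pi^2/3>\kappa$. Adding the three contributions proves (a). ∎

### B. Lower Bounds for Arbitrary Policies

*Proof of (b).* By symmetry, assume $z_1\le0$. Consider the event that $y(t)\ge-\beta(t)$ on $[a,a+1]$ and $y(t)\ge b(a)$ on $[a+1,a+3]$. It has a positive probability that depends only on $(a,y_1)$. On this event there are three cases.

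- If $T\ge a+3$, then (R2) gives $\mathcal R\ge1/2$.
- If $T<a+3$ and $D=-1$, then (R1) gives $\mathcal R\ge g/(a+3)^2-\tau$.
- If $T<a+3$ and $D=1$, the agent has covered a distance of at least $\varepsilon$ in time less than $3$. Hence $\mathcal R\ge c\varepsilon^2/3$.

Since $c\varepsilon^2\le1$, the claim follows. ∎

*Proof of (c).* We keep the belief undecided until $t_*$, and then send it toward a target that the agent cannot reach in time.

Set $N'=N-\lfloor\delta N\rfloor$, $m=\lfloor(N'+1)/2\rfloor$, and $m'=\lceil(N'+1)/2\rceil$. Define
$$\vartheta'=\tfrac\tau4(\sqrt m+\sqrt{m'})^2,\qquad\eta=\frac{\sqrt{m'}-\sqrt m}{\sqrt{m'}+\sqrt m}\in[0,0.18].$$
If $\delta N<1$, then $\vartheta'=\vartheta$. Otherwise $\vartheta'\ge N'\tau/2\ge(1-\delta)^2\vartheta$. Moreover,
$$(1-\eta)^2=m\tau/\vartheta',\qquad(1+\eta)^2=m'\tau/\vartheta'. \tag{9}$$
Let $t_j$ be the last sampling time not exceeding $t_*$. Write $b_*=b(t_j)$ and $t_\delta=6/\delta^2$.

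*Remaining undecided.* Let $E$ be the event that

- $|y(t)|\le\beta(t)$ on $[a,t_\delta]$,
- $|y(t)|\le(1-\delta)b(t)$ on $[t_\delta,t_j]$, and
- $|y_j-\eta b_*|\le\delta b_*$.

To bound its probability, consider a Brownian motion started in $[-w/2,w/2]$, a time $\nu\ge w^2$, and a subinterval of $[-w/2,w/2]$ of length at least $\delta w$. The motion stays in $(-w,w)$ until $\nu$ and ends in that subinterval with probability at least $(\delta/4)e^{-\pi^2\nu/(8w^2)}$. This follows from the eigenfunction expansion of the heat kernel on $(-w,w)$, in which the first term dominates.

Split $[t_\delta,t_j]$ into $O(\delta^{-1}\log L)$ blocks $[s,rs]$ with $1+\delta\le r\le1+2\delta$. On each block take $w=(1-\delta)b(rs)$ and $\nu=(r-1)/(rs)\ge w^2$. Then
$$\frac{\pi^2\nu}{8w^2}\le(1+O(\delta))\frac{2\pi^2}{3}\big((rs)^3-s^3\big).$$
Require each block to end in $[-w/4,w/4]$, except the last, which ends within $\delta b_*$ of $\eta b_*$. The initial segment $[a,t_\delta]$ contributes a positive factor independent of $L$. Hence
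$$\mathbb P(E)\ge\exp\!\big(-(1+O(\delta))\tfrac{2\pi^2}{3}t_*^3\big). \tag{10}$$

On $E$, Lemma 1 gives $F_i(y_i)-|y_i|/2\ge\min(g,\delta^2/32)L^{-2}-\tau\ge\vartheta$ for all $i\le j$. So $\mathcal R\ge\vartheta$ on $E\cap\{J\le j\}$.

*Choosing a direction.* On $E\cap\{J>j\}$, the position at $t_{j+1}$ is already determined at time $t_j$. Its distances to the two targets sum to $2\varepsilon$. Under the hypothesis of (c), at most $2\varepsilon(N'-1)/N\le2\varepsilon(1-\delta)$ can be covered in $(m-1)+(m'-1)$ periods. Thus one of two alternatives holds, whatever is observed later:

- the agent stays at least $\delta\varepsilon$ away from the upper target during $[t_{j+1},t_{j+m}]$; or
- it stays at least $\delta\varepsilon$ away from the lower target during $[t_{j+1},t_{j+m'}]$.

We treat the first alternative. The second is its mirror image, with $m'$ and $1+\eta$ in place of $m$ and $1-\eta$.

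Let $\psi$ rise from $0$ to $(1-\eta+2\delta)b_*$ on $[t_j,t_{j+m}]$, linearly in the variance clock, and be constant afterwards. Let $E'$ be the event that $y(t)-y_j$ stays within $\delta b_*$ of $\psi$ on $[t_j,t_j+3\vartheta]$.

By the Cameron–Martin formula and Jensen's inequality, a tube around $\psi$ has probability at least $e^{-\|\psi\|^2/2}$ times that of the same tube around zero. Here $\|\psi\|^2$ is the integral of the squared derivative in the variance clock. The tube around zero has probability tending to one. By (9),
$$\frac{\|\psi\|^2}{2}=\frac{(1-\eta+2\delta)^2b_*^2\,t_jt_{j+m}}{2m\tau}\le\frac{1+O(\delta)}{32t_*^2\vartheta}. \tag{11}$$
This bounds the probability of $E'$ from below, conditionally on the path up to $t_j$.

*The resulting loss.* On $E\cap E'$ we have $y(t)\ge-\beta(t)$ on $[t_j,t_j+3\vartheta]$, and $y(t)\ge b(t)$ on $[t_{j+m},t_{j+m}+\vartheta]$. For $J>j$ there are again three cases.

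- If $T\ge t_{j+m}+\vartheta$, then (R2) gives $\mathcal R\ge\vartheta/2$.
- If $T<t_{j+m}+\vartheta$ and $D=-1$, then (R1) gives $\mathcal R\ge\vartheta$.
- If $T<t_{j+m}+\vartheta$ and $D=1$, the agent travels at least $\delta\varepsilon$ after $t_{j+m}$. Then (R2) and (1) give $\mathcal R\ge\delta\bar C/4$.

Since $c\varepsilon^2\le1$ and $2h\le1$, we have $\bar C\le5$. In every case, including $J\le j$, it follows that $\mathcal R\ge\delta\vartheta\bar C/10$. By (10), (11), and (4), this happens with probability at least $e^{-(1+O(\delta))\kappa L^3}$. ∎

### C. Consequences

An agent that waits at the midpoint until it has decided pays $\bar C/2$, which is linear in the distance. Theorem 1 shows that nearly all of this cost can be avoided.

**Corollary 1.** *Suppose that $\sigma$ is constant and Assumption 1 holds.*

1. *If $c>0$ and $u_{\max}$ are fixed, $\varepsilon\to0$, and $\tau=O(\varepsilon)$, then $\Pi=\Theta(\varepsilon^2)$.*
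2. *If $c=0$, $h\to0$, and $\tau/h\to0$, then $-\log\Pi\sim\kappa h^{-3/5}$.*

*Proof.* The first claim follows from (a) and (b). In the second, $\bar C=2h$ and $\vartheta\sim h$, so (a) gives the upper bound on $\Pi$. For the lower bound, increase $u_{\max}$ until $2h$ is a multiple of $\tau$, and apply (c). This cannot increase $\Pi$, and it changes $h$ by a factor $1-o(1)$. ∎

The miss probability in (a) is also optimal in its exponent, under the hypothesis of (c). Indeed, a motion that misses with probability $p$ gives $\Pi\le\bar Cp$ when $c=0$. In the original units, the exponent is $\kappa\,(\sigma^2\tau/(d^2\vartheta^3))^{1/5}$.

As an example, suppose that a crossing takes three sampling periods. Then $\vartheta=2\tau$, and the second phase uses four equally spaced positions. The agent switches between them when $y_j$ passes $0$ and approximately $\pm0.27\,\tilde b(t_j)$. It thus heads for a target well before its belief reaches the stopping boundary, and hedges only in a central band of beliefs.

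## IV. State-Dependent Observation Quality

The policy of §III waits on either target without losing information. This is no longer possible when some positions give better observations than others. We consider
$$\sigma(z)=\sigma_{\min}\,\varphi(z/\varepsilon),$$
where $\varphi$ is continuous on $[-1,1]$, has minimum $1$, and is not constant. An affine $\varphi$ gives Model 2 of [1]. The benchmark is still the sampler with noise level $\sigma_{\min}$.

**Theorem 2 (Price under state-dependent observation quality).** *Suppose Assumption 1 holds. There is $M'=M'(a,y_1,\varphi)$ such that, for every $z_1$ and whenever $\bar C\le1$,*
$$\bar C/M'-2\tau\ \le\ \Pi\ \le\ 2\bar C .$$

*Proof.* For the upper bound, travel to a minimizer of $\sigma$ while ignoring observations. Imitate the sampler there, and then travel to its chosen target. Each trip costs at most $\bar C$.

For the lower bound, fix a policy with $\mathbb ET<\infty$. Its posterior precision is
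$$I_j=1/P_j=a+\sum_{i=2}^j\tau\,\varphi(z(t_i)/\varepsilon)^{-2}.$$
Since $I_{j+1}$ is known at step $j$, we can realize its beliefs as $y_j=y(I_j)$, with each $I_j$ a stopping time of $y(\cdot)$. The policy falls short of $V^0$ by
$$\Big\{F_1(y_1)-\mathbb E\big[Dy(I_J)/2-(I_J-a)\big]\Big\}+\mathbb EW, \tag{12}$$
where
$$W=(T-t_J)+\sum_{i=2}^J\tau\big(1-\varphi(z(t_i)/\varepsilon)^{-2}\big)+c\int_a^Tu^2\ \ge\ 0 .$$
The first expectation in (12) is at most $F(a,y_1)$. By Lemma 1, the term in braces is therefore at least $-\tau$.

Write $Q_1=Q(a,y_1)$ and $p_0=Q_1^2/(4(y_1^2+1/a))$. Suppose first that some target is chosen with probability at most $p_0$. We have $\mathbb Ey(I_J)=y_1$ and $\mathbb Ey(I_J)^2\le y_1^2+1/a$, so Cauchy–Schwarz gives
$$\mathbb E[Dy(I_J)/2]\le|y_1|/2+Q_1/2 .$$
Then (12) is at least $Q_1/2-\tau$.

Otherwise, each target is chosen with probability greater than $p_0$. Choose a subinterval of $[-1,1]$ of length $2\ell$ on which $1-\varphi^{-2}\ge\gamma$, for some $\gamma\in(0,1)$. One of the targets, determined by $z_1$, can be reached only by traversing half of this subinterval. A traversal lasting time $\theta$ contains at least $\theta/\tau-1$ observations. When that target is chosen, (1) gives
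$$W\ge\gamma(\theta-\tau)+c\int_a^T u^2\ge\gamma\ell\bar C/2-\tau .$$
Then (12) is at least $p_0\gamma\ell\bar C/2-2\tau$. Since $\bar C\le1$, both cases give the claimed bound. ∎

The two observation models can now be compared at identical parameters. Fix $c>0$ and $u_{\max}$, and let $\varepsilon\to0$ with $\tau=o(\varepsilon)$. The price is $\Theta(\varepsilon^2)$ when observation quality is constant, and $\Theta(\varepsilon)$ for every fixed nonconstant profile. This is true even if both targets offer the best observations, because the agent must sometimes cross the poorer region between them.

## V. Conclusion

Movement is often modeled as a fixed cost added to a decision. For the linear model with frequent sampling, short travel, and an open initial choice, we have shown that the validity of this picture depends on the sensor. With constant observation quality, anticipation removes nearly all of the travel cost. What remains is a quadratic effort term and a stretched-exponentially small term due to abrupt decisions after long deliberation. With position-dependent quality and sufficiently frequent sampling, anticipation sacrifices information, and a fixed fraction of the travel cost cannot be avoided.

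Theorem 1 is asymptotic, and we make no claim about its accuracy at the parameter values used in [1]. We have identified the constant in the exponent, but not the coefficients of the quadratic and linear terms. Natural next steps are to find these coefficients, to describe the crossover between the two theorems for nearly constant sensors, and to treat the belief-dependent opinion dynamics of [1].
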